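# Never Worse Than Least Squares: Safe Versions of Arbitrary Regression Methods for Incoherent Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We modify an arbitrary regression method so that its expected out-of-sample prediction error never exceeds that of OLS, for any sample size $n$, dimension $p$, and distribution of the i.i.d. data. For Gaussian predictors with any mean and nonsingular covariance matrix, $\log n\ll p\le(1-\kappa)n$ with fixed $\kappa>0$, and uniformly integrable squared responses, the modified method is asymptotically as accurate as the original one trained on $n-o(n)$ observations. No linear model is assumed. For bounded $p\ge2$ the guarantee has a cost that does not vanish, and for $p\ge n$ it leaves essentially only OLS.

*Keywords:* linear regression, prediction error, shrinkage, out-of-sample, distribution-free

## 1. Introduction

Ordinary least squares (OLS) predicts poorly when the number of predictors $p$ is a sizable fraction of the sample size $n$, or when the regression function is not linear. Ridge [11], the lasso [16], and more flexible methods can do much better. However, they must be calibrated, and a calibrated method can end up worse than OLS.

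Lassance [14] addresses calibration by shrinking the OLS coefficients linearly. In a Gaussian linear model with any mean and covariance matrix of predictors, he finds the optimal intensity in closed form and shows that it always improves on OLS. In his simulations, the estimated intensity performs nearly as well as ridge. The guarantee, however, covers only the unknown optimal intensity, and only that model. This raises a broader question: can one obtain the accuracy of ridge, or of any other method, without ever doing worse than OLS?

We show that one can when there are many predictors. Call a prediction rule *safe* if its expected out-of-sample error is at most that of OLS under every distribution of the data. Nonlinearity, heteroscedasticity, skewness, and heavy tails are all allowed, and there is no remainder term. From any method $f$ we build a safe rule $\hat y_f$ whose prediction error satisfies
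$$\mathcal L(\hat y_f)\le\min\{\mathcal L(\hat y_{ols}),\ \mathcal L(f)+o(1)\},\tag{1}$$
where $f$ is trained on $n-o(n)$ observations. The first bound needs no assumption. The second needs uniform integrability and conditions on the hat matrix, mainly that its off-diagonal entries are small relative to its diagonal. These conditions on the hat matrix hold for the Gaussian predictors of [14] when $\log n\ll p\le(1-\kappa)n$.

The construction has two parts. The first is an analytical shrinkage rule which, on such designs, lowers the leave-one-out error of OLS for every response vector that OLS does not fit exactly. The second switches to $f$ when validation data favor it, so gradually that a vanishing share of the shrinkage gain pays for all wrong switches. We also show that the dimension must grow: on a simple noiseless problem, every safe rule has error at least $1/(88p)$, however large $n$ is.

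Published dominance results rest on a model. Following James and Stein [13], Baranchik [3] improves on OLS out of sample for jointly Gaussian data, and Dicker [5] studies that setting in high dimension. Huber and Leeb [12] show that the improvement can fail conditionally on the design. George [9] adapts to several shrinkage targets while retaining dominance for a Gaussian mean. Non-Gaussian noise is treated under elliptical symmetry in [4] and under conditions such as log-concavity in [7]. The effect of skewness on Stein rules appears in the expansions of [18].

Aggregation and validation methods need less structure, but they match a benchmark only up to a positive remainder [17, 19], even when the benchmark is favored on purpose [6]. From Forster and Warmuth [8] we borrow two devices: shrinking according to the leverage of the new point, and proving risk bounds by leave-one-out averaging; see also [15]. Their bounds compare a rule with the best linear function, again up to a remainder. We know of no published result of the form (1).

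All proofs are in Section 6.

## 2. The analytical shrinkage rule

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,N$, be i.i.d., where $N=n+1$. An intercept corresponds to a constant coordinate of $x_i$. A *rule* $\hat y$ is a measurable function of the first $n$ pairs and of $x_N$. It need not be linear in $x_N$. Its prediction error is
$$\mathcal L(\hat y)\equiv\mathbb E[(y_N-\hat y)^2]\in[0,\infty].$$
The OLS rule $\hat y_{ols}$ uses the minimum-norm solution when there are several.

For a fixed data set of $N$ pairs, let $\mathrm{CV}(\hat y)$ be the average of $(y_N-\hat y)^2$ over the $N!$ orderings of the pairs. For OLS, this is the usual leave-one-out error [1]. Since
$$\mathcal L(\hat y)=\mathbb E[\mathrm{CV}(\hat y)],\tag{2}$$
a rule is safe if $\mathrm{CV}(\hat y)\le\mathrm{CV}(\hat y_{ols})$ on every data set.

Let $X$ be the $N\times p$ matrix of all predictors, including $x_N$. Let $H$ be its hat matrix and $h_i=H_{ii}$. When $X$ has rank $p$ and $0<h_i<1$ for all $i$, define
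$$d_i\equiv\frac1{1-h_i},\qquad v_i\equiv\frac{(X^\top X)^{-1/2}x_i}{\sqrt{h_i}},\qquad c_{ij}\equiv v_i^\top v_j=\frac{H_{ij}}{\sqrt{h_ih_j}},\qquad t_{ij}\equiv d_ih_jc_{ij}.$$
The $v_i$ are unit vectors. We summarize the design by
$$D\equiv\Big\lceil\max_i d_i\Big\rceil,\qquad\varepsilon\equiv\max_{i\ne j}|c_{ij}|.$$
For all other designs, we set $D=\infty$ and $\varepsilon=1$. The design is *incoherent* if $D<\infty$ and $\varepsilon\le\varepsilon_D$, where $\varepsilon_D$ is given by Proposition 1. This property is observable and does not depend on the ordering.

For a response vector $y\in\mathbb R^N$, define
$$b\equiv(X^\top X)^{-1/2}X^\top y,\qquad a_i\equiv\sqrt{h_i}\,(y-Hy)_i,\qquad s\equiv\|a\|^2,\qquad T\equiv\|b\|^2+s.\tag{3}$$
Thus $s$ is a leverage-weighted residual sum of squares, $\|b\|^2$ is the fitted sum of squares, and $s\le T\le\|y\|^2$. The OLS prediction of $y_i$ from the other pairs, and its error, are
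$$z_i\equiv d_i\sum_{k\ne i}H_{ik}y_k,\qquad e_i\equiv y_i-z_i=d_ia_i/\sqrt{h_i}.\tag{4}$$
A superscript $(i)$ means that a quantity is evaluated after replacing $y_i$ by $z_i$. Such a quantity does not depend on $y_i$. We use the convention $0/0=0$.

Let the vectors $A_{ij}\in\mathbb R^p$, $i\ne j$, solve the linear system
$$A_{ij}+2t_{ji}A_{ji}=v_i-c_{ij}v_j+c_{ij}\sum_{k\ne j}t_{jk}^2A_{jk}.\tag{5}$$
This system involves only the design and has a unique solution when $7D\varepsilon\le1$. Set
$$q_i\equiv\sum_{j\ne i}\big(a_j^{(i)}\big)^2A_{ij},\qquad k_i\equiv\sum_{j\ne i}c_{ij}\big(a_j^{(i)}\big)^3,\qquad G_i\equiv\frac{q_i^\top b^{(i)}+\lambda_Dk_i}{T^{(i)}}.\tag{6}$$
The shrinkage rule is
$$\hat y_S\equiv z_N-\gamma_D(1-h_N)\sqrt{h_N}\,G_N\tag{7}$$
on incoherent designs, and $\hat y_S\equiv\hat y_{ols}$ otherwise.

**Proposition 1** *For each positive integer $D$, there are constants $\varepsilon_D\in(0,1/(7D)]$, $\lambda_D>0$, and $\gamma_D\in(0,1]$, independent of $n$ and $p$, such that for every incoherent design and every $y\in\mathbb R^N$,*
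$$\mathrm{CV}(\hat y_S)\le\mathrm{CV}(\hat y_{ols})-\frac{\gamma_D}{2N}\,\frac{s^2}{T}.\tag{8}$$
*In particular, $\hat y_S$ is safe.*

To interpret the rule, replace $A_{ij}$ by its leading term $v_i$ and drop $k_i$. Then (7) becomes $(1-\delta)\hat y_{ols}$ with $\delta=\gamma_D(1-h_N)s^{(N)}/T^{(N)}$, which is linear shrinkage as in [14] with an estimated intensity. The two modifications remove the need for a model. System (5) cancels exactly a skewness term that could otherwise dominate the gain when the signal is strong. The term $k_i$ handles data sets in which a few residuals account for much of $s$.

The gain in (8) has the same order as the oracle gain in [14]. Suppose that $\mathbb E[y|x]=\beta^\top x$ and $\mathrm{Var}[y|x]=\sigma^2$, and let $B=\mathbb E[(\beta^\top x)^2]$. Let $\pi$ be the probability that the design is incoherent with $D\le D_0$. On that event $\mathbb E[s|X]\ge\sigma^2p/D_0$, while $\mathbb E[T]\le NB+2\sigma^2p$. The Cauchy–Schwarz inequality then gives
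$$\mathcal L(\hat y_S)\le\mathcal L(\hat y_{ols})-c\,\pi^2\,\frac{(\sigma^2p/N)^2}{\sigma^2p/N+B},$$
where $c>0$ depends only on $D_0$. For the target zero, the oracle gain in [14, Eq. (16)] is $V^2/(V+B)$ with $V\approx\sigma^2p/(n-p-1)$.

## 3. Safe version of an arbitrary method

Set
$$\tau\equiv p^{-1/25},\qquad m\equiv\lceil\tau N\rceil,\qquad\mathcal V\equiv\{N-m+1,\dots,N\}.$$
Let $f$ be any measurable method trained on the first $N-m$ pairs, including any calibration it performs. Write $f_i$ for its prediction at $x_i$, and $\mathcal L(f)$ and $\mathrm{CV}(f)$ for the errors of the rule $f_N$.

Suppose that the design is incoherent. For $i\in\mathcal V$, the correction to OLS proposed by $f$ is
$$\Delta_i\equiv\mathrm{clip}(f_i-\tilde z_i)\,\mathbf 1\{h_i\ge\tau p/N\},\qquad\tilde z_i\equiv d_i\sum_{k\notin\mathcal V}H_{ik}y_k,\tag{9}$$
where $\mathrm{clip}$ is the projection onto $[-1/\tau,1/\tau]$. The vector $\Delta$ does not depend on the responses in $\mathcal V$. Its gain on $\mathcal V$, and the weight we give to it, are
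$$\Gamma\equiv\sum_{i\in\mathcal V}\big(e_i^2-(e_i-\Delta_i)^2\big),\qquad\chi\equiv\min\Big\{1,\frac{\Gamma_+^3}{W^3}\Big\},\qquad W^3\equiv\tau^6N^2(N+T),\tag{10}$$
where $\Gamma_+=\max(\Gamma,0)$. The weight $\chi$ depends on $y_N$, but $\chi^{(N)}$ does not. We define
$$\hat y_f\equiv\eta\,\hat y_S+(1-\eta)\big(z_N+\chi^{(N)}\Delta_N\big),\qquad\eta\equiv\min\{1,K_D\tau\}.\tag{11}$$
On all other designs, $\hat y_f\equiv\hat y_{ols}$. The next two propositions are our main result.

**Proposition 2** *There are constants $K_D$ and $C_D$, depending only on $D$, such that the following holds for every $n$, $p$, and method $f$.*

1. *On every data set, $\mathrm{CV}(\hat y_f)\le\mathrm{CV}(\hat y_{ols})$. The inequality is strict if the design is incoherent and $s>0$. In particular, $\hat y_f$ is safe.*

2. *On every data set with an incoherent design,*
$$\mathrm{CV}(\hat y_f)\le\mathrm{CV}(f)+C_D\,p^{-1/50}\Big(1+\frac{\|y\|^2}N\Big)+\frac4N\sum_{i\in J}e_i^2,\tag{12}$$
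*where $J\equiv\{i:|e_i|>1/\tau\text{ or }h_i<\tau p/N\}$.*

Now let $p$ and the distribution of the data depend on $n$.

**Proposition 3** *Assume that, as $n\to\infty$:*

*(i) $D$ and $p/(Nh_N)$ are bounded in probability, and $\varepsilon\to0$ in probability;*

*(ii) $y_N^2$ and $\hat y_{ols}^2$ are uniformly integrable.*

*Then $m=o(n)$ and (1) holds, with an $o(1)$ term that does not depend on $f$.*

Nothing is required of $f$, not even stability or finite risk. It may be cross-validated ridge, the lasso, a random forest, or the estimator of [14] with a guessed target and intensity. If the guess is right, $\hat y_f$ inherits its accuracy asymptotically. If it is wrong, $\hat y_f$ is still no worse than OLS.

## 4. The role of the dimension

### 4.1. Many predictors

The conditions of Proposition 3 hold for the predictors considered in [14], without any model for the response.

**Proposition 4** *Let $x\sim N(\mu,\Sigma)$ with any $\mu$ and any positive-definite $\Sigma$, possibly augmented with an intercept. Assume that $p/\log n\to\infty$, that $p\le(1-\kappa)n$ for a fixed $\kappa>0$, and that $y_N^2$ is uniformly integrable. Then conditions (i) and (ii) hold, and hence so does (1).*

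### 4.2. Too few or too many predictors

Some restriction on $p$ is needed on both sides.

**Proposition 5** *Let $\hat y$ be any safe rule.*

1. *Let $p\ge2$ and $n\ge2p+2$. Let $x\sim N(0,I_p)$ and $y=\mathbf 1\{x\in\mathcal C\}$, where $\mathcal C$ is a cone of probability $1/(22p)$. Then $\mathcal L(\hat y)\ge1/(88p)$.*

2. *If $p\ge n$, then $\hat y=\hat y_{ols}$ Lebesgue-almost everywhere.*

In part 1, the method that always returns the indicator of $\mathcal C$ has zero error. Hence (1) fails for bounded $p\ge2$, and for fixed $p\ge2$ no safe rule is universally consistent. The obstacle is that rare large responses can cancel an apparent signal while being absent from the sample, an idea due to Bahadur and Savage [2]. Such responses also hurt OLS, but by an amount proportional to $p$. Only for large $p$ does this leave enough room to follow $f$.

## 5. Conclusion

Shrinkage can improve on OLS out of sample without a statistical model. With Gaussian predictors, $\log n\ll p\le(1-\kappa)n$, and uniformly integrable squared responses, the improvement suffices to make any regression method safe at a vanishing cost.

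Our constants and exponents are conservative, so the rules show what is achievable and are not calibrated for small samples. We have not settled the cases in which $p$ diverges no faster than $\log n$ or $p/n\to1$ from below, nor the optimal rate in (12).

## 6. Proofs of results

In Sections 6.1 and 6.2, $C$ denotes positive constants that depend only on $D$ and may change from line to line.

### 6.1. Proof of Proposition 1

The definitions and the normal equations give
$$\sum_ih_iv_iv_i^\top=I_p,\qquad\sum_ia_iv_i=0.\tag{13}$$
Consequently,
$$\sum_{j\ne i}h_jc_{ij}^2=1-h_i,\qquad\sum_{j\ne i}c_{ij}a_j=-a_i,\qquad|t_{ij}|\le D|c_{ij}|,\qquad\sum_{j\ne i}t_{ij}^2\le D.\tag{14}$$
Replacing $y_i$ by $z_i$ lowers it by $e_i$. Therefore,
$$b^{(i)}=b-d_ia_iv_i,\qquad a_i^{(i)}=0,\qquad a_j^{(i)}=a_j+t_{ij}a_i\quad(j\ne i).\tag{15}$$

*Step 1: the linear system.* Write (5) as $A=A^0+\mathcal KA$, where $A^0_{ij}=v_i-c_{ij}v_j$ has norm at most one. By (14),
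$$\|(\mathcal KA)_{ij}\|\le3D|c_{ij}|\max_{k\ne l}\|A_{kl}\|.$$
If $7D\varepsilon\le1$, then $\mathcal K$ is a contraction with factor at most $1/2$. The solution is thus unique and satisfies
$$\|A_{ij}\|\le2,\qquad\|A_{ij}-v_i\|\le7D|c_{ij}|.\tag{16}$$
Let $B_j=\sum_{k\ne j}t_{jk}^2A_{jk}$. Expanding $(a_j+t_{ij}a_i)^2$ gives
$$\sum_ia_iq_i=\sum_ja_j^2\Big(\sum_{i\ne j}a_i(A_{ij}+2t_{ji}A_{ji})+a_jB_j\Big).$$
By (5), (13), and (14), the inner sum equals $-a_jv_j+a_jv_j-a_jB_j$. Hence
$$\sum_ia_iq_i=0.\tag{17}$$

The construction commutes with permutations of the pairs, and $e_i(1-h_i)\sqrt{h_i}=a_i$. It follows that
$$N\big(\mathrm{CV}(\hat y_{ols})-\mathrm{CV}(\hat y_S)\big)\ge-2\gamma_D\sum_ia_iG_i-\gamma_D^2\sum_ih_iG_i^2.\tag{18}$$
If $s=0$, all $G_i$ vanish and (8) holds. Assume that $s>0$, and let $\rho=\max_i|a_i|/\sqrt s$.

*Step 2: the effect of replacing one response.* By (14) and (15),
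$$\big\|(b^{(i)},a^{(i)})-(b,a)\big\|\le2D|a_i|.\tag{19}$$
Therefore,
$$s^{(i)}\le Cs,\qquad|s^{(i)}-s|\le C\rho s,\qquad\frac{s^{(i)}}{T^{(i)}}\le C\,\frac sT.\tag{20}$$
The last bound follows from $\sqrt{s^{(i)}T}\le\sqrt{s^{(i)}}\big(\sqrt{T^{(i)}}+2D\sqrt s\big)\le C\sqrt{sT^{(i)}}$.

Let $w=\sum_jh_ja_jv_j-b$. By (13), $\|w\|\le\sqrt s+\|b\|\le\sqrt{2T}$. Expanding with (15) gives
$$\big|T^{(i)}-T-2d_ia_i\,v_i^\top w\big|\le Ca_i^2.$$
The matrix $\sum_ia_i^2v_iv_i^\top$ has the same operator norm as the Gram matrix $(a_ia_jc_{ij})$. The diagonal part of the latter has norm $\rho^2s$, and its off-diagonal part has Frobenius norm at most $\varepsilon s$. By the Cauchy–Schwarz inequality,
$$\sum_ia_i^2|v_i^\top w|\le s\sqrt{\rho^2+\varepsilon}\,\|w\|.$$
Together with $\sum_i|a_i|^3\le\rho s^{3/2}$, this yields
$$\sum_i|a_i|\,|T^{(i)}-T|\le C(\rho+\sqrt\varepsilon)\,s\sqrt T.\tag{21}$$

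*Step 3: the shrinkage term.* Let $P_i=q_i^\top b^{(i)}/T^{(i)}$, so that
$$TP_i=q_i^\top b^{(i)}+P_i(T-T^{(i)}).$$
By (16) and (20), $|P_i|\le2s^{(i)}/\sqrt{T^{(i)}}\le Cs/\sqrt T$. By (15)–(17) and (20),
$$-\sum_ia_iq_i^\top b^{(i)}=\sum_id_ia_i^2\,q_i^\top v_i\ge(1-7D\varepsilon)\sum_ia_i^2s^{(i)}\ge(1-C\rho-C\varepsilon)s^2.$$
Using (21), we obtain a constant $C_0$ such that
$$-T\sum_ia_iP_i\ge(1-C_0\rho-C_0\sqrt\varepsilon)\,s^2.\tag{22}$$

*Step 4: the cubic term.* Let $Q_i=k_i/T^{(i)}$, so that $TQ_i=k_i+Q_i(T-T^{(i)})$. Since $|k_i|\le\varepsilon(s^{(i)})^{3/2}$, we have $|Q_i|\le C\varepsilon s/\sqrt T$. The inequality $|u^3-v^3|\le\frac32|u-v|(u^2+v^2)$ gives
$$\Big|k_i-\sum_{j\ne i}c_{ij}a_j^3\Big|\le C\varepsilon^2|a_i|s.$$
Moreover, (14) gives
$$-\sum_ia_i\sum_{j\ne i}c_{ij}a_j^3=\sum_ja_j^4\ge\rho^4s^2.$$
Using (21) again,
$$-T\sum_ia_iQ_i\ge(\rho^4-C\varepsilon)\,s^2.\tag{23}$$

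Choose $\lambda_D=64C_0^4$, so that $C_0\rho\le\frac14+\lambda_D\rho^4$ for all $\rho\ge0$. Since $G_i=P_i+\lambda_DQ_i$, (22) and (23) show that, for $\varepsilon_D$ small enough,
$$-\sum_ia_iG_i\ge\frac{s^2}{2T}.\tag{24}$$

*Step 5: the quadratic term.* Both $\|b^{(i)}\|$ and $|a_j^{(i)}|$ are at most $\sqrt{T^{(i)}}$. Hence, by (16),
$$|G_i|\le\frac{s^{(i)}}{T^{(i)}}\,|v_i^\top b^{(i)}|+\frac{7D+\lambda_D}{\sqrt{T^{(i)}}}\sum_{j\ne i}|c_{ij}|\big(a_j^{(i)}\big)^2.$$
Apply the Cauchy–Schwarz inequality to the sum, and then use (14), (15), and (20):
$$G_i^2\le C\frac{s^2}{T^2}\big((v_i^\top b)^2+a_i^2\big)+C\frac sT\Big(\sum_{j\ne i}c_{ij}^2a_j^2+a_i^2\Big).$$
By (13) and (14), $\sum_ih_iG_i^2\le C_1s^2/T$ for some $C_1\ge1$. With $\gamma_D=1/(2C_1)$, (18) and (24) give (8). Safety follows from (2). ∎

### 6.2. Proof of Proposition 2

Only incoherent designs need to be considered. Fix the first $N-m$ pairs and their order. This fixes $\mathcal V$ as a set of pairs, as well as $\Delta$. When pair $i\in\mathcal V$ comes last, the second rule in (11) predicts $z_i+\chi^{(i)}\Delta_i$.

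Put $\xi_i=2e_i\Delta_i-\Delta_i^2$, so that $\Gamma=\sum_{i\in\mathcal V}\xi_i$. Since $0\le\chi^{(i)}\le1$,
$$\mathcal G\equiv\sum_{i\in\mathcal V}\big(e_i^2-(e_i-\chi^{(i)}\Delta_i)^2\big)\ge\chi\Gamma-\sum_{i\in I}|\chi^{(i)}-\chi|\,|\xi_i|,\tag{25}$$
where $I=\{i\in\mathcal V:h_i\ge\tau p/N\}$. Note that $\chi\Gamma\ge0$.

*Step 1: the cost of switching.* We claim that, for some constant $C_2$,
$$\mathcal G\ge(1-C_2\tau)\chi\Gamma-C_2\tau^2s^2/T.\tag{26}$$
For $i\in I$, we have $h_i\ge\tau^{-24}/N$, and hence $|e_i|\le D\tau^{12}\sqrt N|a_i|$. Replacing $y_i$ by $z_i$ sets $e_i$ to zero and adds $d_kH_{ik}e_i$ to every other $e_k$. Since $\sum_kH_{ik}^2=h_i$,
$$|\Gamma^{(i)}-\Gamma|\le2|e_i|\big(|\Delta_i|+D\sqrt{h_i}\,\|\Delta\|\big).\tag{27}$$

If $\Gamma$ and all the $\Gamma^{(i)}$, $i\in I$, are nonpositive, then the corresponding weights vanish and (26) is trivial. This includes the case $s=0$.

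Otherwise, (27) gives $\|\Delta\|^2\le(2+4D)\|e_I\|\|\Delta\|$, where $e_I=(e_i)_{i\in I}$. Thus $\|\Delta\|\le6D\|e_I\|$. Let $R=4D^2\sqrt{Ns}/\tau$. Using $|\Delta_i|\le1/\tau$ and $\|\Delta\|\le\sqrt N/\tau$, we get
$$\|\xi\|\le\frac{2\|e_I\|+\|\Delta\|}\tau\le2\tau^{12}R,\qquad|\Gamma^{(i)}-\Gamma|\le R\,\frac{|a_i|}{\sqrt s}\quad(i\in I).\tag{28}$$

We next show that, for $i\in I$,
$$|\chi^{(i)}-\chi|\le C\,\frac{|a_i|}{\sqrt s}\Big(\chi+\frac{R^3}{W^3}\Big).\tag{29}$$
Let $\bar T=N+T$, and distinguish two cases.

First, suppose that $|a_i|>\sqrt{\bar T}/(4D)$. Then $|a_i|/\sqrt s\ge1/(4D)$, and
$$R^3/W^3\ge(s/\bar T)^{3/2}\ge(4D)^{-3}.$$
The left side of (29) is at most one, so (29) holds.

Second, suppose that $|a_i|\le\sqrt{\bar T}/(4D)$. By (19), $\big|\sqrt{\bar T^{(i)}}-\sqrt{\bar T}\big|\le2D|a_i|\le\sqrt{\bar T}/2$. Hence $|\bar T/\bar T^{(i)}-1|\le C|a_i|/\sqrt s$. By (28),
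$$\big|(\Gamma^{(i)}_+)^3-\Gamma_+^3\big|\le3(\Gamma_++R)^2R\,|a_i|/\sqrt s.$$
Writing $\phi=\Gamma_+^3/W^3$, these two bounds give
$$|\phi^{(i)}-\phi|\le C\,\frac{|a_i|}{\sqrt s}\Big(\phi+\frac{R^3}{W^3}\Big).$$
Now (29) follows from $|\min(1,\phi')-\min(1,\phi)|\le|\phi'-\phi|/\max(1,\phi)$, which holds for all $\phi,\phi'\ge0$.

By (28), (29), and the Cauchy–Schwarz inequality, the last sum in (25) is at most $C\tau^{12}(\chi R+R^4/W^3)$. Considering $\Gamma\ge R$ and $\Gamma<R$ separately shows that $\chi R\le\chi\Gamma+R^4/W^3$. Finally,
$$R^4/W^3=256D^8\tau^{-10}s^2/\bar T.$$
This proves (26).

*Step 2: proof of part 1.* Take $K_D=4C_2/\gamma_D$. If $K_D\tau\ge1$, then $\hat y_f=\hat y_S$ and Proposition 1 applies.

Otherwise, $\eta=K_D\tau$ and $C_2\tau<1$. Let $\mathbb A$ denote the average over orderings. Convexity of the square, (8), (26), and $m\ge\tau N$ give
$$\begin{aligned}\mathrm{CV}(\hat y_{ols})-\mathrm{CV}(\hat y_f)&\ge\frac{\eta\gamma_Ds^2}{2NT}+(1-\eta)\frac{\mathbb A[\mathcal G]}m\\&\ge\frac{\eta\gamma_Ds^2}{4NT}+(1-\eta)(1-C_2\tau)\frac{\mathbb A[\chi\Gamma]}m.\end{aligned}\tag{30}$$
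Both terms are nonnegative, and the first is positive if $s>0$.

*Step 3: proof of part 2.* Let $M=1+\|y\|^2/N$. By (4), $\mathrm{CV}(\hat y_{ols})\le D^2M$. If $K_D\tau\ge1$ or $\mathrm{CV}(f)\ge D^2M$, then (12) follows from part 1, provided that $C_D\ge D^2\sqrt{K_D}$. Assume that neither holds.

We have
$$\Gamma-W\le\chi\Gamma\le\sum_{i\in\mathcal V}e_i^2,\qquad W/m\le\tau M.$$
Hence (30) gives
$$\mathrm{CV}(\hat y_f)\le\mathrm{CV}(\hat y_{ols})-\frac{\mathbb A[\Gamma]}m+C\tau M=\mathbb A[(e_N-\Delta_N)^2]+C\tau M.\tag{31}$$
If $i\in J$, then $|e_i-\Delta_i|\le2|e_i|$. If $i\notin J$, then $e_i$ lies in the clipping interval, and so
$$|e_i-\Delta_i|\le|e_i-(f_i-\tilde z_i)|\le|y_i-f_i|+|z_i-\tilde z_i|.\tag{32}$$

It remains to bound $z_i-\tilde z_i=d_i\sum_{k\in\mathcal V\setminus\{i\}}H_{ik}y_k$. Given that pair $i$ comes last, $\mathcal V\setminus\{i\}$ is a uniformly random subset of the other pairs. Its single and pairwise inclusion probabilities satisfy $0\le\pi_2\le\pi_1\le2\tau$. The conditional mean of $(z_i-\tilde z_i)^2$ is therefore
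$$d_i^2\Big((\pi_1-\pi_2)\sum_{k\ne i}H_{ik}^2y_k^2+\pi_2\Big(\sum_{k\ne i}H_{ik}y_k\Big)^2\Big).$$
Average over $i$, using $\sum_iH_{ik}^2\le1$ and $\|H-\mathrm{diag}(H)\|\le1$. This gives $\mathbb A[(z_N-\tilde z_N)^2]\le4D^2\tau M$. By (32) and Minkowski's inequality,
$$\mathbb A[(e_N-\Delta_N)^2]\le\Big(\sqrt{\mathrm{CV}(f)}+2D\sqrt{\tau M}\Big)^2+\frac4N\sum_{i\in J}e_i^2.$$
Since $\mathrm{CV}(f)\le D^2M$ and $\sqrt\tau=p^{-1/50}$, combining this with (31) proves (12). ∎

### 6.3. Proof of Proposition 3

By (14), $1/D\le p\varepsilon^2$ whenever $D<\infty$. Condition (i) thus implies that $p\to\infty$, so $\tau\to0$ and $m=o(n)$. The first bound in (1) is part 1 of Proposition 2.

Fix $D_0$, and let $\mathcal E$ be the event that the design is incoherent and $D\le D_0$. Apply part 2 of Proposition 2 on $\mathcal E$ and part 1 on its complement. With $e=y_N-\hat y_{ols}$, exchangeability gives
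$$\begin{aligned}\mathcal L(\hat y_f)\le{}&\mathcal L(f)+p^{-1/50}\big(1+\mathbb E[y_N^2]\big)\max_{D\le D_0}C_D+\mathbb E[e^2\mathbf 1_{\mathcal E^c}]\\&+4\,\mathbb E\big[e^2\,\mathbf 1\{|e|>1/\tau\text{ or }h_N<\tau p/N\}\big].\end{aligned}$$
By (ii), $e^2$ is uniformly integrable. By (i) and (ii), the probability of the last event tends to zero. By (i), $\limsup_n\mathbb P(\mathcal E^c)\to0$ as $D_0\to\infty$. Let $n\to\infty$ and then $D_0\to\infty$. None of the remainder terms involves $f$. ∎

### 6.4. Proof of Proposition 4

Here $c$ and $C$ are positive constants that depend only on $\kappa$, and $n$ is large. The hat matrix and the OLS prediction are almost surely invariant under invertible linear maps of the predictors. We may therefore assume that $x=(\zeta,g_2,\dots,g_p)$ has independent coordinates, where the $g_j$ are standard Gaussian and $\zeta$ is Gaussian with $\mathbb E[\zeta^2]=1$. An intercept corresponds to $\zeta=1$. In all cases, $\mathbb E[xx^\top]=I_p$.

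Let $S$ be the Gram matrix of $k=n-1$ observations. We first show that
$$\mathbb P\big(\lambda_{\min}(S)<cn\big)\le e^{-cn},\qquad\mathbb E\big[(n/\lambda_{\min}(S))^2\big]\le C.\tag{33}$$
Write the design as $[\boldsymbol\zeta,G]$, and let $g$ be an independent standard Gaussian column. By rotation invariance of $G$, the matrix $S$ has the law of the Gram matrix of $[\,g\|\boldsymbol\zeta\|/\|g\|,\,G\,]$. The smallest eigenvalue of the latter is at least
$$\min\{1,\|\boldsymbol\zeta\|^2/\|g\|^2\}\,\sigma_{\min}^2([g,G]).$$
For a $k\times p$ standard Gaussian matrix with $k\ge p\ge2$, [10, Proposition A.3] gives
$$\mathbb P\Big(\sigma_{\min}\le t\,\frac{k-p+1}{e\sqrt k}\Big)\le t^{k-p+1}\qquad(t>0).$$
Also, $\mathbb E[e^{-u\zeta^2}]\le(1+2u)^{-1/2}$ for $u\ge0$. Chernoff's bound then gives $\mathbb P(\|\boldsymbol\zeta\|^2\le tk)\le(et)^{k/2}$ for $0<t<1$. These two bounds, the upper tail of $\|g\|^2\sim\chi_k^2$, and Hölder's inequality yield (33).

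Let $S_{-i}$ and $S_{-ij}$ be $X^\top X$ with the indicated rows removed. Since $p/\log n\to\infty$, (33), standard Gaussian tail bounds, and union bounds show that, with probability tending to one,
$$\lambda_{\min}(S_{-ij})\ge cn,\qquad\|X^\top X\|\le Cn,\qquad p/2\le\|x_i\|^2\le2p\qquad\text{for all }i\ne j.$$
On this event, $h_i\ge cp/n$ and $d_i=1+x_i^\top S_{-i}^{-1}x_i\le C$.

Two applications of the Sherman–Morrison formula give $|H_{ij}|\le|x_i^\top S_{-ij}^{-1}x_j|$. Given the other rows, $x_i^\top S_{-ij}^{-1}x_j$ is Gaussian with second moment $\|S_{-ij}^{-1}x_j\|^2$. This moment is at most $Cp/n^2$ on the above event. A union bound then gives $\max_{i\ne j}|H_{ij}|\le C\sqrt{p\log n}/n$ with probability tending to one. Hence $\varepsilon\le C\sqrt{(\log n)/p}$, which proves (i).

For (ii), let $\hat\beta$ be the OLS coefficient vector, and write $\hat y_{ols}^2=U\|\hat\beta\|^2$. Given the training sample, $\mathbb E[U^2]\le3$. Let $\Lambda_l$ be $n$ divided by the smallest eigenvalue of the training Gram matrix without row $l$. Then
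$$\hat y_{ols}^2\le\frac1n\sum_{l\le n}y_l^2\,U\Lambda_l.$$
Since $\Lambda_l$ is independent of $y_l$, (33) gives $\mathbb E[(U\Lambda_l)^2\mid y_l]\le C$. For any $L$, the terms with $y_l^2\le L$ contribute a variable of $L^2$ norm at most $CL$. The remaining terms have total mean at most $C\,\mathbb E[y_N^2\mathbf 1\{y_N^2>L\}]$. Hence $\hat y_{ols}^2$ is uniformly integrable. ∎

### 6.5. Proof of Proposition 5

*Part 1.* Let $\pi=1/(22p)$ and $u=1/(1+n\pi)$. Consider a second distribution, with expectation $\mathbb E'$, under which $x\sim N(0,I_p)$ and $y=Z\,\mathbf 1\{x\in\mathcal C\}$. Here $Z$ is independent of $x$, equals $1$ with probability $1-u$, and equals $-n\pi$ with probability $u$.

Then $\mathbb E'[y|x]=0$ and $\mathbb E'[Z^2]=n\pi$. Safety therefore implies that $\mathbb E'[\hat y^2]\le\mathbb E'[\hat y_{ols}^2]$. With $S=\sum_{l\le n}x_lx_l^\top$,
$$\mathbb E'[\hat y_{ols}^2]=n\pi\sum_{l\le n}\mathbb E\big[\mathbf 1\{x_l\in\mathcal C\}\,x_l^\top S^{-2}x_l\big]=n\pi^2\,\mathbb E[\mathrm{Trace}(S^{-1})]=\frac{n\pi^2p}{n-p-1}\le2\pi^2p.$$
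The second equality holds because a common uniformly random rotation of the predictors leaves $x_l^\top S^{-2}x_l$ unchanged and sends $x_l$ into $\mathcal C$ with probability $\pi$.

Let $K$ be the number of training points in $\mathcal C$. Given the predictors, the training responses coincide with those of the original problem with probability $(1-u)^K$. Thus
$$\mathbb E[(1-u)^K\hat y^2]\le2\pi^2p.$$
Moreover, $\mathbb E[(1-u)^{-K}]=(1+1/n)^n\le e$, and $K$ is independent of $x_N$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\hat y|\,\mathbf 1\{x_N\in\mathcal C\}\big]\le\sqrt{2\pi^2p\cdot e\pi}\le\pi/2.$$
Jensen's inequality on $\{x_N\in\mathcal C\}$ now gives
$$\mathcal L(\hat y)\ge\mathbb E\big[(1-\hat y)^2\,\mathbf 1\{x_N\in\mathcal C\}\big]\ge\pi/4=1/(88p).$$

*Part 2.* Let $x\sim N(0,I_p)$ and $y=\beta^\top x$, and draw $\beta\sim N(0,I_p)$. The minimum-norm OLS prediction is the posterior mean of $y_N$. Averaging the safety inequality over $\beta$ therefore gives $\mathbb E[(\hat y-\hat y_{ols})^2]\le0$. When $p\ge n$, the arguments of $\hat y$ have an almost everywhere positive Lebesgue density under this mixture, which proves the claim. ∎
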